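# An order barrier for convex neighbor-interaction priors in regularized least-squares image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares models for image reconstruction are commonly regularized by interactions among neighboring pixels. We determine the best order of accuracy that this allows. Consider planar tomography over an open set of lines, with Gaussian white noise of level $\sigma$. No convex pairwise prior chosen independently of the data has $L^2$ error $o(\sigma^{2/3})$, whatever its grid, neighborhoods, weights and potentials. This holds for almost every member of a three-parameter family of images, even if the prior is designed for that family. It extends to all convex translation-submodular regularizers. For the squared norm of the gradient of a quadratic pairwise energy, the barrier is $\sigma^{10/13}$. Both orders are attained with eight neighbors per pixel for smooth, compactly supported images on a disc, given complete, suitably weighted data and fine pixels. The lower bounds are proved for a class of finitely smoothing operators in any dimension, with a counterpart for bounded noise.

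*Keywords:* least-squares problems; regularization; image reconstruction; computerized tomography; Gibbs priors; saturation; submodularity

## 1. Introduction

The linear systems of computerized tomography and geotomography are ill-conditioned, and with a restricted range of rays they lose rank (Natterer, 1986; Popa and Zdunek, 2004). The image is therefore usually computed from a regularized problem

$$\min_x\ \tfrac12\|Ax-b\|^2+R(x). \tag{1}$$

A standard choice of $R$ is a Gibbs energy

$$U(x)=\sum_j\sum_{i\in S_j}w_{ji}V(x_j-x_i),\qquad w_{ji}\ge0, \tag{2}$$

where $S_j$ is a neighborhood of pixel $j$. Convex potentials $V$ in common use include the square, the absolute value, Huber's function, $\log\cosh$ and intermediate powers (Green, 1990; Lange, 1990; Bouman and Sauer, 1993). The square gives $U(x)=x^TMx$, with $M$ a graph Laplacian.

Scolnik, Echebest and Guardarucci (2008) solved (1) by incomplete oblique projections. They used $R(x)=\alpha\|Mx\|^2$ in place of $x^TMx$, regarding the two penalties as equivalent. They left open the effect of larger neighborhoods, the choice of weights and of other regularizing functions, and the joint selection of function and parameter.

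In this paper we determine how far these choices can improve the order of the error. Table 1 gives the answer for planar tomography. Its entries are lower bounds whenever an open set of lines through the region is measured, as in the borehole geometry. They are attained by the eight-neighbor matrix of Scolnik et al. in the complete-data setting of Section 5.2.

**Table 1.** Best order of the $L^2$ error for smooth images

| Regularizer | White noise $\sigma$ | Worst noise of norm $\delta$ |
|---|---|---|
| (2), any convex $V$, neighborhoods and weights | $\sigma^{2/3}$ | $\delta^{6/7}$ |
| $\alpha\lVert Mx\rVert^2$, any neighborhoods and weights | $\sigma^{10/13}$ | $\delta^{10/11}$ |

In that setting, enlarging the neighborhood improves the order of neither model. The passage from $x^TMx$ to $\|Mx\|^2$, however, gives an order that no convex Gibbs energy reaches.

Saturation is classical for a fixed quadratic penalty multiplied by a scalar (Groetsch, 1984; Neubauer, 1997; for random noise, Li et al., 2023). If that penalty commutes with $A^*A$, the exponents above come from the usual balance of bias and variance. Rates and limitations of particular graph penalties in denoising were obtained by Sadhanala et al. (2016) and Green et al. (2021). Here the entire functional is free. It may be nonsmooth, nonlocal and spatially varying, and it may change with the noise level. We know of no earlier lower bound for this class in inverse problems.

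The use of a few test functions follows Korovkin (1960), and the conclusion resembles the barrier of Godunov (1959) for monotone schemes. Those results concern order-preserving maps, whereas the solution map of (1) in tomography is generally not order-preserving. Our argument uses Bregman distances, as in Burger and Osher (2004), and Gaussian widths, as in Chatterjee (2014). It also needs a contraction inequality in several variables; the one-variable theory is in Claus (2020) and Brigati and Hartarsky (2022). We obtain that inequality by adapting an argument of Razborov (1992) from Boolean complexity.

Sections 2 and 3 describe the model and the regularizers. Section 4 proves the barrier, and Section 5 applies it to tomography and proves that it is attained.

## 2. The reconstruction model

Images belong to $L^2(\Omega)$, where $\Omega\subset\mathbb R^d$ is bounded and open. Data belong to a real Hilbert space $\mathcal Y$, whose norm includes any weighting of the residuals. We write $x\vee y$ and $x\wedge y$ for the pointwise maximum and minimum, $x_+=x\vee0$, and $s_1(T)\ge s_2(T)\ge\cdots$ for the singular values of $T$. A *pixel space* is the span of the indicators of finitely many disjoint sets of positive measure.

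Let $A:L^2(\Omega)\to\mathcal Y$ be linear and compact. We assume that, for some $a>0$ and some closed cube $Q\subset\Omega$,

- **(H1)** $s_n(A)\le C_0n^{-a/d}$ for all $n$;
- **(H2)** $\|A^*w\|_{H^a(Q)}\le C_0\|w\|$ for all $w\in\mathcal Y$;
- **(H3)** $s_n(A1_Q)\ge c_0n^{-a/d}$ for $n\le N^d$.

Here $1_Q$ is multiplication by the indicator of $Q$, and the integer $N$ is specified in Theorem 1. The operator need not be injective. We choose coordinates so that $Q=[1,2]^d$.

Given a proper convex $R:L^2(\Omega)\to(-\infty,\infty]$, let $x(b)$ be a minimizer of

$$\tfrac12\|Ax\|^2-\langle b,Ax\rangle+R(x).$$

We assume that minimizers exist and that a Borel selection has been made. Uniqueness is not required.

When the data contain standard Gaussian white noise $\xi$, we assume that $\mathcal Y$ is finite-dimensional or that $R=\infty$ outside a pixel space $X$. In the latter case $x(b)$ is taken as a function of the projection of $b$ onto $AX$. Only finitely many components of $\xi$ will then matter, and we treat it as a standard Gaussian vector.

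For $x=x(b)$, optimality gives $A^*(b-Ax)\in\partial R(x)$. Hence the Bregman distance

$$B_b(h)=R(x+h)-R(x)-\langle b-Ax,Ah\rangle$$

is convex and nonnegative, with $B_b(0)=0$. For $\eta\in\mathcal Y$ and $v=x(b+\eta)-x(b)$ we have

$$B_b(v)+\|\eta-Av\|^2\le\langle\eta,\eta-Av\rangle, \tag{3}$$

$$\langle\eta,Ah\rangle-\tfrac12\|Ah\|^2-B_b(h)\le\langle\eta,Av\rangle\quad\text{for every }h. \tag{4}$$

Indeed, (3) follows from $B_b(v)+B_{b+\eta}(-v)=\langle\eta-Av,Av\rangle$. The left side of (4) is the decrease of the objective for the data $b+\eta$ when $x$ is replaced by $x+h$. It is largest at $h=v$, where it is at most $\langle\eta,Av\rangle$.

## 3. Regularizers and test images

**Definition 1.** The class $\mathcal C_1$ consists of the proper convex functionals that are *translation-submodular*:

$$R\big((x-c)\vee y\big)+R\big(x\wedge(y+c)\big)\le R(x)+R(y) \tag{5}$$

for all $x,y\in L^2(\Omega)$ and all constants $c\ge0$.

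This is the $L^\natural$-convexity of Murota (2003). It holds for the nonlinear Dirichlet forms of Cipriani and Grillo (2003); see Claus (2020).

**Remark 1.** The case $c=0$ of (5) is submodularity. It implies (5) if $R$ is unchanged by adding constants. Thus $\mathcal C_1$ contains the total variation $\int|Du|$ and the integrals $\int\phi(p,\nabla u(p))\,dp$ with $\phi\ge0$ convex in its second argument. It also contains every functional

$$\sum_{i,j}V_{ij}(x_i-x_j)+\sum_iV_i(x_i)$$

on a pixel space, extended by $\infty$, with convex $V_{ij}$ and $V_i$. In each term, (5) replaces two arguments by two intermediate ones with the same sum. Infinite values are allowed, so positivity and box constraints are included.

Inequality (5) is preserved by sums, by adding affine functionals, and by the substitutions $x\mapsto x_0+sx$ with real $s\ne0$.

**Definition 2.** For an integer $q\ge2$, the class $\mathcal C_q$ consists of the functionals equal to $\langle L^qx,x\rangle$ on a pixel space $X$ and to $\infty$ elsewhere. Here $L$ is the self-adjoint operator on $X$ with

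$$\langle Lx,x\rangle=\sum_{i<j}w_{ij}(x_i-x_j)^2,\qquad w_{ij}\ge0 .$$

For pixels of equal area, $\mathcal C_2$ consists of the penalties $\alpha\|Mx\|^2$. The scalar parameter is absorbed into the weights.

**Definition 3.** Let $f\in L^2(\Omega)$, and let $\chi:\Omega\to[0,1]$ be measurable and equal to $1$ on $Q$. Put $m=d+1$, $g_0=\chi$, and $g_k(p)=\chi(p)p_k$ for $1\le k\le d$. The *test images* are

$$f_t=f+\sum_{k=0}^dt_kg_k,\qquad t\in\mathbb R^m .$$

They differ only by an affine shading, localized by $\chi$. The regularizer may depend on $f$, $\chi$, $A$ and the noise level, but not on $t$ or on the realization of the noise.

## 4. The order barrier

Throughout this section, $c$ and $C$ denote positive constants depending only on $\Omega,d,a,q,c_0,C_0$. Define

$$\gamma_q=\frac{4q+4a}{4q+6a+d},\qquad \gamma_q'=\frac{2q+2a}{2q+3a}.$$

**Theorem 1.** *Let $q\ge1$ and $R\in\mathcal C_q$. In the setting of Section 2, assume (H1)–(H3) with the value of $N$ given below.*

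*(i) Let $0<\sigma<1$ and $N=\lceil\sigma^{-2/(4q+6a+d)}\rceil$. Let $t$ be uniform on $[0,1]^m$ and independent of $\xi$. For every $\kappa>0$,*

$$\mathbb P\big\{\|x(Af_t+\sigma\xi)-f_t\|\le\kappa\sigma^{\gamma_q}\big\}\le C\big(\kappa^{1/3}+N^{-1}\big). \tag{6}$$

*(ii) Let $0<\delta\le c$ and $N=\lceil\delta^{-1/(2q+3a)}\rceil$. Then*

$$\sup_{t\in[0,1]^m}\ \sup_{\|\eta\|\le\delta}\|x(Af_t+\eta)-f_t\|\ge c\,\delta^{\gamma_q'} .$$

In the plane, $\gamma_1=2/3$ for every smoothing order $a$.

**Corollary 1.** *Assume (H1)–(H3) for all $N$, and let $\sigma\to0$ along a sequence.*

*(i) For any choice of $R_\sigma\in\mathcal C_q$, the set of $t\in[0,1]^m$ for which the error is $o(\sigma^{\gamma_q})$ in probability has measure zero.*

*(ii) Suppose that any rule, possibly using the data and the true image, selects the regularizer from a prescribed list of $K$ members of $\mathcal C_q$. Then (6) holds with $CK$ in place of $C$. In particular, lists of length $\sigma^{-o(1)}$ do not improve the exponent.*

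*Proof.* By dominated convergence and (6), the set in (i) has measure at most $C\kappa^{1/3}$ for every $\kappa>0$. Part (ii) is a union bound. ∎

Part (ii) covers the L-curve and cross-validation applied to a grid of parameters, neighborhoods and potentials.

The idea of the proof is that accuracy on the test images forces $R$ to be nearly affine in directions close to the $g_k$. Submodularity transfers this property to about $N^d$ small bumps at once. The reconstruction then fits the noise with these bumps, which contradicts its accuracy.

### 4.1. Properties of the regularizers

Let $N\ge2$ and $J=\{0,\dots,N-1\}^d$. For $1\le k\le d$ and $1\le i<N$, put $Z_{k,i}=\{j\in J:j_k\ge i\}$. The first lemma applies the argument of Razborov (1992) to a Gray code.

**Lemma 1.** *Let $\nu:2^J\to[0,\infty]$ be submodular, with $\nu(Z)=\nu(Z^c)$ for all $Z$. Put $\Sigma=\sum_{k,i}\nu(Z_{k,i})$. Then $\nu(Z)\le8\Sigma$ for every $Z\subset J$.*

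*Proof.* Since $\nu\ge0$, it is subadditive for both unions and intersections.

For $2^l<N$, call an integer *of level $l$* if it is an odd multiple of $2^l$. Let $Y_{k,l}$ be the set of $j$ for which $[1,j_k]$ contains an odd number of integers of level $l$. It is a union of slabs, formed from the sets $Z_{k,i}$ with $i$ of level $l$ and their complements, each $i$ being used once. Hence $\sum_{k,l}\nu(Y_{k,l})\le\Sigma$.

Every nonempty finite interval of positive integers contains exactly one element of maximal level. The sets $Y_{k,l}$ therefore separate the points of $J$. List them as $Y_1,\dots,Y_n$.

Let $\Theta_l$ be the random set that keeps each atom generated by $Y_1,\dots,Y_l$ independently with probability $1/2$. If $\Theta,\Theta'$ are independent copies of $\Theta_{l-1}$, then $\Theta_l$ has the law of $(\Theta\cap Y_l)\cup(\Theta'\cap Y_l^c)$. Moreover, $\Theta'\cap Y_l^c$ has the law of $(\Theta\cup Y_l)^c$. Thus

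$$\mathbb E\nu(\Theta_l)\le\mathbb E\big[\nu(\Theta\cap Y_l)+\nu(\Theta\cup Y_l)\big]\le\mathbb E\nu(\Theta_{l-1})+\nu(Y_l).$$

Submodularity applied to $Y_1,Y_1^c$ gives $\nu(\emptyset)=\nu(J)\le\Sigma$. So $\mathbb E\nu(\Theta_n)\le2\Sigma$.

Both $\Theta_n$ and $\Theta''=\Theta_n\triangle Z$ are uniformly distributed subsets of $J$. Since $Z=(\Theta_n\setminus\Theta'')\cup(\Theta''\setminus\Theta_n)$, we have $\nu(Z)\le2\nu(\Theta_n)+2\nu(\Theta'')$. Take expectations. ∎

For $j\in J$ let $y_j=(8N,\,8N+8j_1+4,\dots,8N+8j_d+4)$. The *tents* of $u=(u_0,\dots,u_d)\in L^2(\Omega)^m$ are

$$h_j=\big(1-|u-y_j|_\infty\big)_+ ,\qquad j\in J. \tag{7}$$

At each point at most one of them is nonzero. For any family $(h_j)$ we write $H\omega=\sum_j\omega_jh_j$.

**Lemma 2.** *Let $F\in\mathcal C_1$ be even, with $F(0)=0$. The tents of $u$ satisfy*

$$F(H\omega/4)\le5\sum_{k=0}^dF(u_k)\qquad\text{for all }\omega\in[-1,1]^J .$$

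*Proof.* Note that $F\ge0$. Put $E=\sum_kF(u_k)$, and define the slices $S_{k,i}=(u_k-i)_+\wedge1$ for integers $i\ge0$. With $y=0$, inequality (5) reads $F((x-c)_+)+F(x\wedge c)\le F(x)$. Using it once with $c=0$ and then repeatedly with $c=1$ gives

$$\sum_{k,i}F(S_{k,i})\le E. \tag{8}$$

The functional $\tilde F(x)=F(x/2)$ is nonnegative and submodular, hence subadditive for $\vee$ and $\wedge$. By convexity and evenness,

$$\tilde F(x-y)\le\tfrac12F(x)+\tfrac12F(y). \tag{9}$$

Write $h_Z=\sum_{j\in Z}h_j$, and let $I_k$ be the set of $k$th coordinates of the $y_j$. Then

$$h_J=\min_k\max_{i\in I_k}(S_{k,i-1}-S_{k,i}).$$

No slice occurs twice, so $\tilde F(h_J)\le E/2$.

Let $\mu(Z)$ be the infimum of $\tilde F(x)$ over all $x$ that equal $1$ on $\{h_j>0\}$ for $j\in Z$ and $0$ on $\{h_j>0\}$ for $j\notin Z$. The maximum and minimum of competitors for $Z$ and $Z'$ are competitors for $Z\cup Z'$ and $Z\cap Z'$. Hence $\mu$ is submodular, and so is $\nu(Z)=\mu(Z)+\mu(Z^c)$.

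The slice $S_{k,8N+8i}$ is a competitor for $Z_{k,i}$. The difference $S_{k,i}-S_{k,8N+8i}$ is a competitor for its complement. By (8) and (9), $\sum_{k,i}\nu(Z_{k,i})\le E$. Lemma 1 gives $\nu(Z)\le8E$ for every $Z$.

Any competitor $x$ for $Z$ satisfies $h_Z=(x\wedge h_J)\vee0$. Therefore $\tilde F(h_Z)\le\mu(Z)+E/2$, and

$$F\big((h_Z-h_{Z^c})/4\big)\le\tfrac12\big(\tilde F(h_Z)+\tilde F(h_{Z^c})\big)\le\tfrac92E .$$

This proves the claim at the vertices of $[-1,1]^J$. Convexity gives the rest. ∎

Divide $Q$ into cubes $Q_j$, $j\in J$, of side $1/N$ and centers $p^j$. Let $\varphi_j$ be the tents of $8Ng$, where $g=(g_0,\dots,g_d)$. If $\varphi_j(p)>0$, then $\chi(p)>1-1/(8N)$ and $|\chi(p)p-p^j|_\infty<1/(8N)$. Since $|p^j|_\infty\le2$, it follows that $|p-p^j|_\infty<3/(7N)$. Thus $p\in Q_j$ and $\chi(p)=1$, so

$$\varphi_j(p)=\big(1-8N|p-p^j|_\infty\big)_+ . \tag{10}$$

We call a family $(h_j)_{j\in J}$ in $L^2(\Omega)$ *$\epsilon_0$-admissible* if

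$$\sum_j\|h_j-\varphi_j\|^2\le\epsilon_0,\qquad \|H\omega\|^2\le|\Omega|\quad\text{for all }\omega\in[-1,1]^J.$$

**Lemma 3.** *For each $\epsilon_0>0$ there are $c_*,C>0$, depending also on $\epsilon_0$, with the following property. Let $R\in\mathcal C_q$, $B=B_b$ and $\theta,\Gamma>0$. Suppose that*

$$\|v_k^\pm\mp\theta g_k\|\le c_*\theta/N,\qquad B(v_k^\pm)\le\Gamma\qquad(0\le k\le d).$$

*Put $\bar v=\frac1{2m}\sum_k(v_k^++v_k^-)$ and $\alpha=\theta/(32mN)$. Then there is an $\epsilon_0$-admissible family such that*

$$B(\bar v+\alpha H\omega)\le CN^{2q-2}\Gamma\qquad\text{for all }\omega\in[-1,1]^J .$$

*Proof.* Let $u_k=4N(v_k^+-v_k^-)/\theta$, so that $\|u_k-8Ng_k\|\le8c_*$. Let $h_j$ be the tents of $u$. At each point at most two of the differences $h_j-\varphi_j$ are nonzero, and each is bounded by $|u-8Ng|_\infty$. Thus

$$\sum_j\|h_j-\varphi_j\|^2\le128mc_*^2\le\epsilon_0/4$$

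for small $c_*$. Also $|H\omega|\le1$ pointwise.

Suppose first that $q=1$. Since $B(\bar v)\le\Gamma$, we can define

$$F(h)=B(\bar v+h)+B(\bar v-h)-2B(\bar v).$$

This functional is even, vanishes at $0$, and belongs to $\mathcal C_1$ by Remark 1. The points $\bar v\pm4\alpha u_k=\bar v\pm(v_k^+-v_k^-)/(2m)$ are convex combinations of the $v_l^\pm$. Hence $F(4\alpha u_k)\le2\Gamma$. Lemma 2, applied to $F(4\alpha\,\cdot)$, gives $F(\alpha H\omega)\le10m\Gamma$. Because $B\ge0$,

$$B(\bar v+\alpha H\omega)\le F(\alpha H\omega)+2B(\bar v)\le(10m+2)\Gamma .$$

Suppose now that $q\ge2$. Then $B(h)=\langle L^qh,h\rangle$ on $X$, and all $v_k^\pm$ lie in $X$. We have $\|u_k\|\le CN$ and $\langle L^qu_k,u_k\rangle\le CN^2\Gamma/\theta^2$. Hölder's inequality in an eigenbasis of $L$ gives

$$\langle Lu_k,u_k\rangle\le CE,\qquad E=N^2(\Gamma/\theta^2)^{1/q}.$$

Apply Lemma 2 to the form $\langle Lh,h\rangle$ and average over independent signs $\omega_j$. This gives $\sum_j\langle Lh_j,h_j\rangle\le C_1E$.

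Let $P$ be the spectral projector of $L$ for the interval $[0,4C_1E/\epsilon_0]$. Then $\sum_j\|h_j-Ph_j\|^2\le\epsilon_0/4$, so $(Ph_j)$ is $\epsilon_0$-admissible. Finally,

$$B(\bar v+\alpha PH\omega)\le2\Gamma+C\alpha^2E^q\le CN^{2q-2}\Gamma .\qquad∎$$

### 4.2. A property of the operator

We use two facts of convex geometry. A section of $[-1,1]^n$ by a $k$-dimensional linear subspace has volume at least $2^k$ (Vaaler, 1979). For a convex body $D\subset\mathbb R^k$ and a standard Gaussian vector $\gamma$, Urysohn's inequality gives $\mathbb E\max_{v\in D}\langle\gamma,v\rangle\ge ck\,\mathrm{vol}(D)^{1/k}$, with an absolute constant (Pisier, 1989, Chapter 1).

**Lemma 4.** *Assume (H1)–(H3), and put $\lambda=N^{-a}$. There are constants $\epsilon_0,N_0,C_2$ such that, for $N\ge N_0$, some subspace $W\subset\mathcal Y$ of dimension $r$, with $cN^d\le r\le N^d$, has these properties.*

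*(i) $\|A^*w\|\le C\lambda\|w\|$ for all $w\in W$.*

*(ii) For every $\epsilon_0$-admissible family, the symmetric set*

$$\mathcal K=\{H\omega:\ \omega\in[-1,1]^J,\ \|AH\omega\|\le C_2\lambda\}$$

*satisfies $\mathbb E\max_{h\in\mathcal K}\langle\gamma,Ah\rangle\ge c\lambda\sqrt r$, where $\gamma$ is standard Gaussian in $W$.*

*Proof.* Let $r=4\lfloor\epsilon_1N^d\rfloor$, with $\epsilon_1\le1/8$ to be fixed. Within the span of the first $2r$ left singular vectors of $A1_Q$, choose an $r$-dimensional subspace $W$ orthogonal to the first $r$ left singular vectors of $A$. For a unit vector $w\in W$, the function $\psi=r^{a/d}A^*w$ satisfies

$$2^{-a/d}c_0\le\|\psi\|_{L^2(Q)}\le\|\psi\|\le C_0,\qquad\|\psi\|_{H^a(Q)}\le C_0r^{a/d}.$$

Let $\Pi$ denote averaging over the cubes $Q_j$, and put $a'=\min(a,1)$. The Poincaré inequality and Sobolev interpolation give

$$\|\psi-\Pi\psi\|_{L^2(Q)}\le CN^{-a'}\|\psi\|_{H^{a'}(Q)}\le C\epsilon_1^{a'/d}.$$

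By (10), $\varphi_j$ is supported in $Q_j$, is at most $1$, and has integral $c_dN^{-d}$ with $c_d>0$. Hence

$$\Big(\sum_j\langle\psi,\varphi_j\rangle^2\Big)^{1/2}\ge N^{-d/2}\big(c_d\|\Pi\psi\|_{L^2(Q)}-\|\psi-\Pi\psi\|_{L^2(Q)}\big)\ge cN^{-d/2}$$

once $\epsilon_1$ is small enough. Fix such an $\epsilon_1$, and then $N_0$ so that $r\ge cN^d$. This proves (i). It also shows that $T_0\omega=P_WA\sum_j\omega_j\varphi_j$ has $s_r(T_0)\ge c\lambda r^{-1/2}$, where $P_W$ is the orthogonal projector onto $W$.

Let $T=P_WAH$. By (i), the squared Hilbert–Schmidt norm of $T-T_0$ is at most $C\lambda^2\epsilon_0$. For small $\epsilon_0$, Weyl's inequality gives

$$s_{r/2}(T)\ge s_r(T_0)-s_{r/2+1}(T-T_0)\ge c\lambda r^{-1/2}.$$

Within the span of the first $r/2$ right singular vectors of $T$, choose a subspace $\mathcal S$ of dimension $k=r/4$ such that $H\mathcal S$ is orthogonal to the first $k$ right singular vectors of $A$. For $\omega\in\mathcal S\cap[-1,1]^J$,

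$$\|AH\omega\|\le s_{k+1}(A)|\Omega|^{1/2}\le C_2\lambda ,$$

so $H\omega\in\mathcal K$. By Vaaler's theorem, $T(\mathcal S\cap[-1,1]^J)$ has $k$-dimensional volume at least $(c\lambda r^{-1/2})^k$. Urysohn's inequality now gives (ii). ∎

### 4.3. Proof of Theorem 1

Fix $\epsilon_0$ and $W$ from Lemma 4, and put

$$\lambda=N^{-a},\qquad\rho=N^{-2q-2a},\qquad z=\lambda\rho .$$

In (i), $\rho\asymp\sigma^{\gamma_q}$ and $z\asymp\sigma\sqrt r$. In (ii), $\rho\asymp\delta^{\gamma_q'}$ and $z\asymp\delta$. After changing $\kappa$ by a bounded factor, we may take the error threshold to be $\varepsilon=\kappa\rho$.

We will choose a small constant $\alpha_0\le1$ and then a large constant $C_*$. The other constants below do not depend on these two. Set

$$\zeta=C_*(\kappa^{1/3}+N^{-1}),\qquad\alpha=\alpha_0\rho,\qquad\theta=32mN\alpha,\qquad\tau=\theta/\zeta .$$

We prove (i) first. We may assume $\zeta<1$, since otherwise (6) is trivial. For large $C_*$ we then have $N\ge N_0$ and $\theta<\tau\le1$. Also $\kappa\le\kappa/\zeta^3\le C_*^{-3}$.

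Let $e(t,\xi)=x(Af_t+\sigma\xi)-f_t$, and let $G$ be the set of pairs with $t\in[0,1]^m$ and $\|e(t,\xi)\|\le\varepsilon$. We remove subsets of $G$ of total probability at most $(5m+2)\zeta$, and then show that nothing remains. Let $\mathbf e_k$ denote the coordinate vectors of $\mathbb R^m$.

*Step 1: accurate neighbors.* Remove $(t,\xi)\in G$ if, for some $k$ and some sign, the set

$$\{s\in[\theta,\tau]:(t\pm s\mathbf e_k,\xi)\in G\}$$

has measure zero. To estimate the probability, fix all variables except $t_k$, and divide $[0,1]$ into at most $2/\tau$ intervals of length at most $\tau$. Consider the section of $G$ in one interval. A point more than $\theta$ below its essential supremum is not removed for this $k$ and the plus sign. The points so removed therefore have measure at most $\theta$ in each interval. The minus sign is symmetric. The total probability is at most $4m\zeta$.

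*Step 2: small Bregman distances.* Define $\Psi_k(t)=-\langle Ag_k,Ae(t,\xi)\rangle$ for $t\in\mathbb R^m$. Apply (3) with $b=Af_t+\sigma\xi$ and $\eta=sAg_k$. For $v=x(b+sAg_k)-x(b)$ it gives

$$B_b(v)+\|A(v-sg_k)\|^2\le s\big[\Psi_k(t+s\mathbf e_k)-\Psi_k(t)\big]. \tag{11}$$

In particular, $\Psi_k$ is nondecreasing in $t_k$. On $G$ we have $|\Psi_k|\le C_3\varepsilon$. Let $\tilde\Psi_k$ be its truncation to $[-C_3\varepsilon,C_3\varepsilon]$. The increment

$$\tilde\Psi_k(t+\tau\mathbf e_k)-\tilde\Psi_k(t-\tau\mathbf e_k)$$

is nonnegative, and its integral in $t_k$ is at most $4C_3\tau\varepsilon$. Remove the pairs where it exceeds $4C_3\tau\varepsilon/\zeta$ for some $k$. By Markov's inequality their probability is at most $m\zeta$.

Fix a remaining pair, and let $b=Af_t+\sigma\xi$. For each $k$ and each sign, Step 1 provides $s\in[\theta,\tau]$ with $(t\pm s\mathbf e_k,\xi)\in G$. Put

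$$v_k^\pm=\frac\theta s\big[x(b\pm sAg_k)-x(b)\big].$$

At both $t$ and $t\pm s\mathbf e_k$, the truncation is inactive. Therefore (11), monotonicity and the convexity of $B_b$ give

$$\|v_k^\pm\mp\theta g_k\|\le2\varepsilon,\qquad B_b(v_k^\pm)+\|A(v_k^\pm\mp\theta g_k)\|^2\le\Gamma:=\frac{4C_3\tau^2\varepsilon}{\zeta}.$$

The terms $\pm\theta g_k$ cancel in the average $\bar v$, so

$$\|A\bar v\|^2\le\Gamma\le N^{2q-2}\Gamma\le C\frac{\kappa}{\zeta^3}N^{2q}\rho^3\le CC_*^{-3}z^2 . \tag{12}$$

If $C_*$ is large in terms of $\alpha_0$, then $2\varepsilon\le c_*\theta/N$. Lemma 3 now provides an admissible family. Let $\mathcal K$ be the associated set of Lemma 4.

*Step 3: sensitivity to the data.* Given constants $c_4,C_4>0$, we claim that $\alpha_0$ and $C_*$ can be chosen so that no $\eta\in W$ satisfies

$$\|\eta\|\le C_4z,\qquad\max_{h\in\mathcal K}\langle\eta,Ah\rangle\ge c_4\lambda z,\qquad\|x(b+\eta)-f_t\|\le\varepsilon. \tag{13}$$

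For such an $\eta$, Lemma 4(i) gives

$$\big\langle\eta,A[x(b+\eta)-x(b)]\big\rangle\le2\varepsilon\|A^*\eta\|\le C\kappa z^2 .$$

Use (4) at the point $\bar v+\alpha h$, where $h$ attains the maximum in (13). We obtain

$$c_4\alpha\lambda z\le C\kappa z^2+\|\eta\|\|A\bar v\|+\|A\bar v\|^2+\alpha^2\|Ah\|^2+B_b(\bar v+\alpha h).$$

Since $\alpha\lambda=\alpha_0z$, Lemma 3 and (12) turn this into

$$c_4\alpha_0\le C\big(\alpha_0^2+C_*^{-3/2}\big).$$

This is false when $\alpha_0$ is small and $C_*$ is then taken large. The claim follows.

*Step 4: resampling the noise.* Let $\gamma$ be an independent standard Gaussian vector in $W$, and put $\eta=\sigma(\gamma-P_W\xi)$. Given $(t,\xi)$, the last condition in (13) holds with probability

$$\pi=\mathbb P\big(G\mid t,(I-P_W)\xi\big).$$

Remove the pairs in $G$ with $\pi\le\zeta$. By the definition of conditional probability, they have probability at most $\zeta$. Remove also those with $\|P_W\xi\|>2\sqrt r$, whose probability is at most $C/r\le\zeta$.

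Suppose a pair remains. The function $n(w)=\max_{h\in\mathcal K}\langle w,Ah\rangle$ is a seminorm on $W$ with Lipschitz constant at most $C_2\lambda$. By symmetry of $\gamma$, the triangle inequality and Lemma 4,

$$\mathbb E_\gamma\, n(\gamma-P_W\xi)\ge\mathbb E_\gamma\, n(\gamma)\ge c\lambda\sqrt r .$$

The Gaussian Poincaré inequality bounds the variance of $n(\gamma-P_W\xi)$ by $C_2^2\lambda^2$. By Chebyshev's inequality, outside an event of probability $C/r$,

$$n(\gamma-P_W\xi)\ge\tfrac12c\lambda\sqrt r,\qquad\|\gamma\|\le2\sqrt r .$$

Since $\sigma\sqrt r\asymp z$, these imply the first two conditions in (13), with $c_4,C_4$ independent of $\alpha_0,C_*$. Because $C/r\le\zeta<\pi$, some $\gamma$ satisfies all three conditions. This contradicts Step 3. Hence $\mathbb P(G)\le(5m+2)\zeta$, which proves (i).

For (ii), suppose the supremum is at most $\varepsilon=\kappa\rho$ and $5m\zeta<1$. Perform Steps 1 and 2 with $\xi=0$ and $G=[0,1]^m$. Some $t$ remains. Lemma 4(ii) and $\mathbb E\|\gamma\|\le\sqrt r$ give a unit vector $w\in W$ with $n(w)\ge c\lambda$. Then $\eta=\delta w$ satisfies (13), contradicting Step 3. Thus $5m\zeta\ge1$. For small $\delta$, this forces $\kappa\ge c$. ∎

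## 5. Tomographic problems

### 5.1. Measurement geometries

Let $\Omega$ be an open subset of the unit disc $\mathbb D\subset\mathbb R^2$. Let $Af(\vartheta,s)$ be the integral of $f$ over the line $p\cdot\vartheta=s$. Given a measurable set $\mathcal L\subset S^1\times(-1,1)$ of measured lines, take

$$\mathcal Y=L^2(\mathcal L,\varpi\,d\vartheta\,ds),\qquad c\le\varpi\le C(1-s^2)^{-1/2}.$$

By *complete data* we mean $\Omega=\mathbb D$, all lines, and $\varpi=(1-s^2)^{-1/2}$. Each ray is then weighted by the reciprocal of its length, up to a constant.

We use two classical facts (Louis, 1984; Natterer, 1986, Sections II.5 and IV.3).

- **(T1)** For complete data, $A^*A$ acts as multiplication by $4\pi/(k+1)$ on the $(k+1)$-dimensional space of polynomials of degree $k$ orthogonal to those of lower degree.
- **(T2)** The unweighted $L^2$ norm of $Af$ is at most $C\|f\|_{H^{-1/2}(\mathbb R^2)}$ for $f\in C_c^\infty(\mathbb D)$.

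**Lemma 5.** *Suppose $\mathcal L$ contains a nonempty open set of lines meeting $\Omega$. Then (H1)–(H3) hold for all $N$, with $d=2$, $a=1/2$ and some square $Q$. For a given $N$ they also hold, with uniform constants, if the data are averaged over bins of diameter at most $1/N$.*

*Proof.* Choose a small square $Q\subset\Omega$ so that all lines meeting it with directions in some interval are measured. Fact (T1) gives (H1). The weight is bounded on lines meeting $Q$, so (T2) gives (H2) by duality. Averaging over bins is an orthogonal projection, which preserves both bounds.

Divide $Q$ into $k^2$ equal squares, and let $e$ be the normalized indicator of one of them. The function $Ae$ is nonnegative, has integral at least $c/k$, and is supported on a set of measure at most $C/k$. The same holds after binning if $k=O(N)$. By the Cauchy–Schwarz inequality, $\|Ae\|^2\ge c/k$. Summing over these orthonormal indicators gives

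$$\sum_{i\le k^2}s_i(A1_Q)^2\ge ck .$$

By (H1), the first $n$ terms contribute at most $C\sqrt n$. Taking $k=\lceil C'\sqrt n\rceil$ with large $C'$ yields $k^2s_n(A1_Q)^2\ge ck/2$. This is (H3). ∎

The lemma covers limited angles and the borehole geometry, where $\mathcal L$ consists of the lines joining two opposite sides of a rectangle. After an affine change of coordinates, Theorem 1 applies with

$$\gamma_q=\frac{4q+2}{4q+5},\qquad\gamma_q'=\frac{4q+2}{4q+3}.$$

### 5.2. Parameters

We now take complete data, and $h$ denotes the side of a pixel. Let $X$ be spanned by the indicators of the squares of the grid $h\mathbb Z^2$ contained in $\mathbb D$. Let $\mathbb D_h$ be their union.

Let $M$ be the matrix used by Scolnik et al. (2008), with weight $1$ for horizontal and vertical neighbors and $1/\sqrt2$ for diagonal ones. Put $L=h^{-2}M$ and

$$R(x)=\tfrac\beta2\langle L^qx,x\rangle,\qquad x\in X. \tag{14}$$

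This functional belongs to $\mathcal C_q$. It is a multiple of $x^TMx$ for $q=1$ and of $\|Mx\|^2$ for $q=2$.

### 5.3. Results

**Theorem 2.** *Take complete data, the regularizer (14), and $f\in C_c^\infty(\mathbb D)$. For sufficiently small $\sigma$ and $\delta$, the following hold with $C=C(f,q)$.*

*(i) If $\beta=\sigma^{\gamma_q}$ and $h\le\sigma$, then $\mathbb E\|x(Af+\sigma\xi)-f\|^2\le C\sigma^{2\gamma_q}$.*

*(ii) If $\beta=\delta^{\gamma_q'}$ and $h\le\delta$, then $\|x(Af+\eta)-f\|\le C\delta^{\gamma_q'}$ for all $\|\eta\|\le\delta$.*

*Proof.* Write $\beta=\ell^{2q+1}$. Then $\sigma=\beta\ell^{3/2}$ in (i), and $\delta=\beta\ell^{1/2}$ in (ii). In both cases $h\le\beta\ell^{1/2}\le\ell^2$. On $X$ define

$$[x,y]=\langle Ax,Ay\rangle+\beta\langle L^qx,y\rangle,\qquad|x|_\beta^2=[x,x].$$

The reconstruction is determined by $[x(b),y]=\langle b,Ay\rangle$ for all $y\in X$.

*Stability.* Given $x\in X$, mollify it at radius $h$ and evaluate the result at $(1-3h)p$. This defines a function $\tilde x(p)$ on $\mathbb D$, linear in $x$, whose values are averages over pixels of $\mathbb D_h$ within $O(h)$ of $p$. Two pixels of $\mathbb D_h$ at distance $O(h)$ are joined by a chain of boundedly many adjacent pixels of $\mathbb D_h$, obtained by moving toward the coordinate axes. Summing the resulting local estimates gives

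$$\|\tilde x\|_{H^1}^2\le C\big(\|x\|^2+\langle Lx,x\rangle\big),\qquad\|x-\tilde x\|_{L^2(\mathbb D_h)}^2\le Ch^2\langle Lx,x\rangle. \tag{15}$$

The trace inequality also gives $\|\tilde x\|^2_{L^2(\mathbb D\setminus\mathbb D_h)}\le Ch\|\tilde x\|_{H^1}^2$.

Let $P_k$ be the orthogonal projector onto polynomials of degree less than $k$. Jackson's inequality gives $\|\tilde x-P_k\tilde x\|\le Ck^{-1}\|\tilde x\|_{H^1}$, and (T1) gives $\|P_kx\|^2\le Ck\|Ax\|^2$. With $k=\lceil1/\ell\rceil$ and $\ell$ small, these estimates imply

$$\|x\|^2\le C\ell^{-1}\|Ax\|^2+C\ell^2\langle Lx,x\rangle.$$

Since $C\ell^2L\le\frac12I+C'\ell^{2q}L^q$, we obtain

$$\|x\|\le C\ell^{-1/2}|x|_\beta . \tag{16}$$

*Noise.* We have $|x(\eta)|_\beta\le\|\eta\|$. In case (ii), therefore, $\|x(\eta)\|\le C\delta\ell^{-1/2}=C\beta$.

For white noise, $\mathbb E|x(\xi)|_\beta^2=\sum_n\mu_n$, where $1\ge\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the form $\|Ax\|^2$ relative to $[\cdot,\cdot]$. Let $k\le2/h$ exceed a sufficiently large constant. The conditions $P_k\tilde x=P_kx=0$ define a subspace of $X$ of codimension at most $2k^2$.

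On this subspace, (15) and Jackson's inequality give $\langle Lx,x\rangle\ge ck^2\|x\|^2$. Jensen's inequality then gives $\langle L^qx,x\rangle\ge ck^{2q}\|x\|^2$, while (T1) gives $\|Ax\|^2\le Ck^{-1}\|x\|^2$. As $\dim X\le\pi h^{-2}$, the min–max principle yields

$$\mu_n\le\min\{1,\ C(n\ell^2)^{-q-1/2}\},\qquad\sum_n\mu_n\le C\ell^{-2}.$$

By (16), in case (i), $\mathbb E\|x(\sigma\xi)\|^2\le C\sigma^2\ell^{-3}=C\beta^2$.

*Bias.* Let $f_h\in X$ take the values of $f$ at the pixel centers, and put $\phi=(-(1+\sqrt2)\Delta)^qf$. Since $f$ has compact support, Taylor's formula gives

$$\|f-f_h\|+\|L^qf_h-\phi\|\le Ch .$$

There is a function $w$, smooth on the closed disc, with $A^*Aw=\phi$. Indeed, the orthogonal polynomial components $\phi_k$ of $\phi$ decay faster than any power of $k$, by Jackson's inequality. The Markov and Nikolskii inequalities then show that $w=\sum_k(k+1)\phi_k/(4\pi)$ converges uniformly with all its derivatives.

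Multiply $w$ by a smooth cutoff that vanishes within $\ell$ of the boundary, equals $1$ beyond distance $2\ell$, and has $i$th derivatives $O(\ell^{-i})$. Sampling at the pixel centers gives $w_h\in X$ with

$$\|w-w_h\|^2\le C\ell,\qquad\langle L^qw_h,w_h\rangle\le C\ell^{-2q}.$$

Put $e=x(Af)-f_h+\beta w_h$. For every $y\in X$,

$$[e,y]=\langle A(f-f_h),Ay\rangle-\beta\langle L^qf_h-\phi,y\rangle+\beta\langle A(w_h-w),Ay\rangle+\beta^2\langle L^qw_h,y\rangle.$$

Take $y=e$. The Cauchy–Schwarz inequality and (16) give

$$|e|_\beta\le C\big(h+\beta h\ell^{-1/2}+\beta\ell^{1/2}+\beta^{3/2}\ell^{-q}\big)\le C\beta\ell^{1/2}.$$

Hence $\|e\|\le C\beta$ by (16), and so $\|x(Af)-f\|\le C\beta$. The reconstruction is linear in the data, so adding the noise estimates proves both statements. ∎

If $f$ and $\chi$ in Definition 3 are smooth and compactly supported, Theorems 1 and 2 apply to the same images and the same operator. The exponents in Table 1 are therefore exact for complete data.

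## 6. Conclusions

For smooth, compactly supported images and the complete data of Section 5, eight neighbors and a quadratic potential already give the best order available to any convex Gibbs prior. Larger neighborhoods, other weights and other convex potentials may improve constants, but not the exponent $2/3$. The penalty $\|Mx\|^2$ of Scolnik et al. (2008) raises the exponent to $10/13$, and their choice of $M$ is again optimal in order. These statements concern minimizers, so they do not depend on the algorithm used to compute them.

For borehole and limited-angle data we have proved only the lower bounds. The invisible components can make the actual error much larger. The results concern the global $L^2$ error and a least-squares data term. They do not cover nonconvex potentials, discretizations of total variation that violate (5), or nonconstant weights in the norm of $Mx$. Regularizers computed from the data are covered only to the extent of Corollary 1(ii). Whether nonconvex pairwise potentials can pass the barrier remains open.
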